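# Lagrange Stabilization of Pendulum-like Systems by State Feedback: The Cost of One Unstable Pole

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-$H_\infty$ method of Ouyang, Petersen and Ugrinovskii gives Riccati conditions under which state feedback keeps all trajectories bounded, for all time-varying periodic nonlinearities in a sector. This paper shows that, unless P = NP, no polynomial-time sufficient condition for this property covers all the plants that theirs covers. It is NP-hard to distinguish plants that satisfy the Riccati conditions from plants that no locally Lipschitz time-invariant controller, of any finite order, can Lagrange stabilize. If a factor $1+\epsilon$ may be lost in the sector bound, the exponential time hypothesis still excludes running time $N^{o(1/\epsilon)}$ on inputs of length $N$. Conversely, consider plants with $m$ nonlinearities that drive an uncontrollable zero mode. A randomized algorithm comes within a factor $1+\epsilon$ of the pseudo-$H_\infty$ bound by solving $(2m)^{O(1/\epsilon)}\log^2\rho$ linear matrix inequalities exactly, where $\rho$ bounds the range of the parameters.

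## I. Introduction

Pendulum-like systems consist of a linear part with a zero eigenvalue and of nonlinearities that are periodic in the state. Their equilibria repeat periodically, so the basic stability question is whether all trajectories are bounded. This property is called Lagrange stability. Frequency-domain criteria for it are developed in [2]; see [3], [4] for later methods.

Ouyang, Petersen and Ugrinovskii [1] turned such a criterion into a synthesis method for plants with several nonlinearities. The shifted closed loop must satisfy a diagonally scaled gain bound and have exactly one unstable pole. Their state feedback result [1, Theorem 6.1] asks for a shift and scalings at which a Riccati equation has a solution with one negative eigenvalue. It does not say how to find these parameters. In standard $H_\infty$ state feedback, the gain and the scalings are found together from one linear matrix inequality (LMI) [5]. One may therefore hope for an LMI that replaces the conditions of [1], and perhaps is less conservative.

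This paper shows that no polynomial-time replacement exists unless P = NP. From a $k$-partite graph we construct a network of integrators. If the graph has a $k$-clique, the conditions of [1] hold for every sector bound below $\sqrt{k/(k-2)}$. Otherwise, no locally Lipschitz time-invariant controller handles all time-varying periodic nonlinearities with sector bound $1+1/(2k)$. The lower bound thus applies to every criterion between the Riccati conditions and Lagrange stabilizability itself.

The gap in this construction is of order $1/k$, and our second result explains why. For fixed $\epsilon$, a randomized algorithm comes within a factor $1+\epsilon$ of the pseudo-$H_\infty$ bound using a number of LMIs that is polynomial in the number of nonlinearities and in the logarithm of the parameter range.

Lyapunov matrices of prescribed inertia also underlie dominance theory [6], [7], and Che and Forni [8] use them for state feedback design. We know of no earlier complexity result for this kind of synthesis. NP-hardness is known for exact robust stability analysis [9], bilinear matrix inequalities [10], static output feedback [11], [12], and quadratic programs with one negative eigenvalue [13]. Here, in contrast, the full state is measured, the controller order is free, and a conservative answer is allowed. Global methods for scaled $H_\infty$ problems, such as [14], have bounds that are exponential in the number of scalings.

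The instability argument below is modeled on cutting-plane proofs [15]. The algorithm combines Maurey's sampling argument [16], multiplicative weights [17], outlier filtering [18] and random hyperplanes [19]. Reweighting was used for a related rank-one problem in [20].

The paper is organized as follows. Section II formulates the problem. Section III presents the lower bound and Section IV the approximation algorithm. Section V gives an example, and Section VI concludes. The proofs are in the Appendix.

*Notation:* $e_i$ is the $i$th unit vector and $\mathbf 1$ is a vector of ones. $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the spectral norm. For a positive vector $\tau$, we write $M_\tau=\mathrm{diag}[\tau_i]$, $\sigma_i=1/\tau_i$ and $\Sigma=M_\tau^{-1}$. Following [1], a matrix is *pseudo-Hurwitz* if one eigenvalue has positive real part and all others have negative real part. A symmetric matrix is *pseudo-positive definite* if one eigenvalue is negative and all others are positive.

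## II. Problem Formulation

### A. Lagrange Stabilization

Consider the plant

$$\dot x=Ax+B_2u+B_1w,\qquad z=C_1x+D_{12}u,\qquad w_i=\phi_i(t,z_i),\tag{1}$$

with $x\in\mathbb R^n$ and $w,z\in\mathbb R^m$. Let $\Phi_\mu$ be the set of all $\phi$ whose components are continuous, are locally Lipschitz and $2\pi$-periodic in $z_i$, and satisfy $|\phi_i(t,z_i)|\le\mu|z_i|$. This is the class of [1], with a common period and a common sector bound.

**Assumption 2.1.** $D_{12}^TD_{12}>0$.

**Assumption 2.2.** There is a vector $\ell$ with $\ell^TA=0$, $\ell^TB_2=0$ and $b:=B_1^T\ell\ne0$.

Apart from the requirement $b\neq0$, these are the assumptions of [1, Theorem 6.1].

**Definition 2.1.** The plant is *Lagrange stabilizable at level $\mu$* if there is a controller

$$\dot x_c=f_c(x_c,x),\qquad u=g_c(x_c,x)\tag{2}$$

such that all closed-loop solutions are bounded in forward time for every $\phi\in\Phi_\mu$. Here $f_c$ and $g_c$ are locally Lipschitz, and $x_c$ has any finite dimension, possibly zero.

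Unlike [1], we do not require the closed loop to be pendulum-like or the controller to be linear. This only strengthens the lower bound.

### B. The Pseudo-$H_\infty$ Conditions

Let $G_K(s)=(C_1+D_{12}K)(sI-A-B_2K)^{-1}B_1$.

**Definition 2.2.** A *certificate at level $\mu$* is a triple $(K,\lambda,\tau)$, with $\lambda>0$ and $\tau>0$, such that $A+B_2K+\lambda I$ is pseudo-Hurwitz and

$$\mu\,\|M_\tau^{1/2}G_K(j\omega-\lambda)M_\tau^{-1/2}\|<1\quad\text{for all }\omega\in\mathbb R .$$

**Lemma 2.1** ([1, Lemma 2.2]). *Let $(K,\lambda,\tau)$ be a certificate at level $\mu$. Suppose some $d\neq0$ satisfies $(A+B_2K)d=0$ and $(C_1+D_{12}K)d\in2\pi\mathbb Z^m$. Then $u=Kx$ makes all solutions bounded for every $\phi\in\Phi_\mu$.*

**Remark 2.1.** Suppose the plant has rational matrices and satisfies Assumption 2.2. Any certificate can be perturbed so that $K$ is rational, and a multiple of a rational null vector then serves as $d$. For such plants, a certificate implies Lagrange stabilizability at the same level.

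The next lemma combines the strict Kalman–Yakubovich–Popov lemma [21] with the inertia theorem [22].

**Lemma 2.2.** *Let $\mathcal A,\mathcal B,\mathcal C$ be real matrices and let $\Sigma>0$. The following are equivalent.*

1. *$\mathcal A$ is pseudo-Hurwitz and $\mu\|\Sigma^{-1/2}\mathcal C(j\omega I-\mathcal A)^{-1}\mathcal B\Sigma^{1/2}\|<1$ for all $\omega$.*
2. *Some pseudo-positive definite $Q$ satisfies*

$$\begin{bmatrix}\mathcal AQ+Q\mathcal A^T+\mu^2\mathcal B\Sigma\mathcal B^T&Q\mathcal C^T\\ \mathcal CQ&-\Sigma\end{bmatrix}<0.\tag{3}$$

To state the conditions of [1], put $E=D_{12}^TM_\tau D_{12}$ and

$$\begin{aligned}A_0&=A+\lambda I-B_2E^{-1}D_{12}^TM_\tau C_1,\\ R&=B_2E^{-1}B_2^T-\mu^2B_1\Sigma B_1^T,\\ \Gamma&=C_1^T(M_\tau-M_\tau D_{12}E^{-1}D_{12}^TM_\tau)C_1 .\end{aligned}$$

**Definition 2.3.** The *Riccati conditions hold at level $\mu$* if there are $\lambda>0$ and $\tau>0$ with the following properties.

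**I.** The equation

$$A_0^TX+XA_0-XRX+\Gamma=0\tag{4}$$

has a pseudo-positive definite solution $X$ for which $A_0-RX$ is Hurwitz.

**II.** For $K=-E^{-1}(B_2^TX+D_{12}^TM_\tau C_1)$, there is a null vector $d$ of $A+B_2K$ such that all entries of $(C_1+D_{12}K)d$ are nonzero rational numbers.

These are the hypotheses of [1, Theorem 6.1], with the constant $\tau_0$ of that theorem absorbed into $d$. Under Assumptions 2.1 and 2.2, the theorem shows that $u=Kx$ is Lagrange stabilizing at level $\mu$.

**Problem 1.** The input is a plant with rational matrices satisfying Assumptions 2.1 and 2.2, together with rational numbers $\mu>0$ and $\epsilon\ge0$.

- Accept if the Riccati conditions hold at level $(1+\epsilon)\mu$.
- Reject if the plant is not Lagrange stabilizable at level $\mu$.

In all other cases, either answer is allowed.

Every valid sufficient condition that is no more conservative than [1, Theorem 6.1] solves Problem 1 with $\epsilon=0$.

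## III. A Lower Bound for State Feedback Lagrange Stabilization

Let $\mathcal G$ be a graph on $\{1,\dots,n\}$ whose vertices are divided into $k\ge3$ nonempty classes, with no edge inside a class. Fix an integer $h\ge2$ and put $L=h(h+2)$. We define a set of *links* $a$, each with two vectors $U_a$ and $V_a$.

- Each edge $\{i,j\}$ with $i<j$ is a link, with $U_a=e_i-e_j$ and $V_a=e_i+e_j$.
- Each ordered pair $(i,j)$ of distinct vertices in one class is a link, with $U_a=e_{\min(i,j)}-e_{\max(i,j)}$ and $V_a=(L+1)e_i$.

The plant $\mathcal P(\mathcal G,h)$ has one state per vertex and one control per link:

$$\dot x=Ax+\sum_a\big[U_au_a+V_a\phi_a(t,u_a)\big]+2n\sum_{i,j=1}^ne_i\,\phi_{ij}(t,x_j),\qquad A=\Big(\sum_aU_a\Big)\mathbf 1^T.\tag{5}$$

Each control is a flow between two vertices, and only the nonlinearities change the total $\mathbf 1^Tx$. The plant has integer matrices and $m<2n^2$. It satisfies Assumptions 2.1 and 2.2 with $\ell=\mathbf 1$, and every $b_i$ lies in $\{2,L+1,2n\}$.

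The following theorem is the main result of the paper.

**Theorem 3.1.**

1. *If $\mathcal G$ has a $k$-clique, then $\mathcal P(\mathcal G,h)$ satisfies the Riccati conditions at every level $0<\mu<\sqrt{k/(k-2)}$. If moreover $h=4k+1$, it has a certificate at level $1+1/k$ with $\lambda$ and all $\tau_i$ in $[n^{-c},n^c]$, where $c$ is an absolute constant.*
2. *If $\mathcal G$ has no $k$-clique, then $\mathcal P(\mathcal G,h)$ is not Lagrange stabilizable at level $(h+1)/(h-1)$.*

Deciding whether a $k$-partite graph has a $k$-clique is NP-hard, and is W[1]-hard with parameter $k$. Under the exponential time hypothesis (ETH), it cannot be done in time $f(k)n^{o(k)}$ for any computable $f$ [23, Chapters 13 and 14]. These facts give the following consequence.

**Corollary 3.1.** *Let $N$ be the input length and let $f$ be any computable function.*

1. *Problem 1 with $\epsilon=0$ is NP-hard, even for integer matrices with entries bounded by a polynomial in $n$.*
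2. *Unless FPT = W[1], Problem 1 with $\epsilon>0$ cannot be solved in time $f(\epsilon)N^{O(1)}$.*
3. *Under ETH, it cannot be solved in time $f(\epsilon)N^{o(1/\epsilon)}$.*

**Remark 3.1.** With $\lambda=0$ and no unstable pole, Definition 2.2 becomes the scaled small-gain condition for asymptotic stabilization. That condition is (3) with $Q>0$, which is an LMI in $(Q,KQ,\Sigma)$. The corresponding version of Problem 1 is therefore solved by one LMI.

**Remark 3.2.** The nonlinearity that defeats a controller in Theorem 3.1 is time-varying and depends on the controller. The theorem concerns criteria that, like those of [1], cover the whole class $\Phi_\mu$.

## IV. Approximate Pseudo-$H_\infty$ Synthesis

Let $\mathcal I=\{i:b_i\ne0\}$. Define the matrix $H$ by $(Hy)_i=(B_1^Ty)_i/b_i$ for $i\in\mathcal I$. We add $|\mathcal I|$ stable states, which no input excites:

$$\hat A=\begin{bmatrix}A+\lambda I&2\lambda H^T\\0&-\lambda I\end{bmatrix},\quad \hat B_1=\begin{bmatrix}B_1\\0\end{bmatrix},\quad \hat B_2=\begin{bmatrix}B_2\\0\end{bmatrix},\quad \hat C_1=\begin{bmatrix}C_1&0\end{bmatrix}.$$

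Fix $\mu$, $\lambda$ and a probability vector $q$ on $\mathcal I$. Consider the following LMIs in a symmetric $\hat Q$, a matrix $Y$ and a diagonal $\Sigma$:

$$\begin{bmatrix}\hat A\hat Q+\hat Q\hat A^T+\hat B_2Y+Y^T\hat B_2^T+\mu^2\hat B_1\Sigma\hat B_1^T&(\hat C_1\hat Q+D_{12}Y)^T\\ \hat C_1\hat Q+D_{12}Y&-\Sigma\end{bmatrix}<0,\tag{6}$$

$$\hat Q>0\ \text{ on the hyperplane }\ \{(y,F)\in\mathbb R^n\times\mathbb R^{\mathcal I}:q^TF=0\}.\tag{7}$$

If they are infeasible, separation of convex cones gives a matrix $\hat Z$ such that

$$\hat Z\ge0,\quad \hat Z\ne0,\quad \hat Z\begin{bmatrix}0\\q\end{bmatrix}=0,\quad \operatorname{tr}(\hat Z\hat Q)\le0\ \text{ for every solution of (6)}.\tag{8}$$

An *LMI call* returns either a solution of (6), (7) or a dual matrix satisfying (8).

**Theorem 4.1.** *There are an absolute constant $C$ and a randomized algorithm with the following properties. Its input is a plant and a vector $\ell$ satisfying Assumption 2.2, and numbers $\mu>0$, $0<\epsilon\le1$ and $\rho\ge2$, where all nonzero $|b_i|$ lie in $[1/\rho,\rho]$.*

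1. *It makes at most $(2m)^{C/\epsilon}(\log_2\rho)^2$ LMI calls.*
2. *It either reports failure or returns a certificate at level $\mu$.*
3. *If there is a certificate at level $(1+\epsilon)\mu$ with $\lambda$ and all $\tau_i$ in $[1/\rho,\rho]$, it returns a certificate with probability at least $1/2$.*

**Remark 4.1.** By Theorem 3.1 and Remark 2.1, the task in Theorem 4.1 decides the $k$-clique problem when $\epsilon=1/(2k+1)$ and $\rho=n^{O(1)}$. The lower and upper bounds therefore apply to the same task, and both have an exponent of order $1/\epsilon$. Their cost models differ: Corollary 3.1 concerns deterministic time, whereas Theorem 4.1 counts exact LMI calls of a randomized algorithm. The constant $C$ obtained here is far too large for practical use.

## V. Illustrative Example

Let $\mathcal G$ be the cycle $1,2,\dots,6,1$, with classes $\{1,4\}$, $\{2,5\}$ and $\{3,6\}$. Take $h=4$, so that $L=24$. The plant has 6 states, 12 controls and 48 nonlinearities. The graph has no triangle, so no controller (2) is Lagrange stabilizing at level $5/3$.

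To see the mechanism, let $x$ be close to the origin with $-\mathbf 1^Tx>0$. Since

$$-\mathbf 1^T=\tfrac12(4,-1,-6,-1,-1,-1)+\tfrac12(-6,-1,4,-1,-1,-1),$$

one of these two rows is positive on $x$. Suppose it is the first. Provided the signals stay small, the nonlinearities can transfer this positive value to the row $(24,-1,-1,-1,-1,-1)$, whatever the controller does.

A second split uses the nonadjacent vertices 4 and 2. One of its two outcomes leads to

$$(24,-1,-1,24,-1,-1)\ \to\ (24,0,0,24,0,0)\ \to\ \mathbf 1^T,$$

so $\mathbf 1^Tx$ has changed sign. The other outcomes reach the same end after further splits. Repeating such crossings gives an unbounded trajectory.

Now add the edge $\{1,3\}$. Its control blocks the first transfer, because $|4+6|>\frac53|4-6|$. The new graph has a triangle, and the Riccati conditions hold at every level below $\sqrt3$, including $5/3$.

## VI. Conclusions and Future Research

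Unless P = NP, no polynomial-time sufficient condition for Lagrange stabilizability over $\Phi_\mu$ contains the state feedback theorem of [1]. When a factor $1+\epsilon$ may be lost, the conditional lower bound and the count of LMI calls both have an exponent of order $1/\epsilon$.

It remains open whether the lower bound holds when the nonlinearities are known to be time-invariant. It would also be useful to have a deterministic version of Theorem 4.1 with a moderate constant.

## Appendix

### A. Proof of Theorem 3.1, Part 1

Let $\Sigma_u=\mathrm{diag}[\sigma_a]$ contain the scalings of the links. For the plant (5), we have $A_0=A+\lambda I$, $K=-\Sigma_uB_2^TX$, and

$$R=\sum_a\sigma_a(U_aU_a^T-\mu^2V_aV_a^T)-4n^2\mu^2\sum_{i,j}\sigma_{ij}e_ie_i^T,\qquad \Gamma=\sum_{i,j}\tau_{ij}e_je_j^T .$$

*Step 1: the scalings.* Let $\mathcal K$ be a $k$-clique. It has one vertex in each class. Put $\kappa=k-\mu^2(k-2)>0$. On the hyperplane $\sum_{i\in\mathcal K}y_i=0$,

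$$\sum_{\substack{i,j\in\mathcal K\\ i<j}}\big[(y_i-y_j)^2-\mu^2(y_i+y_j)^2\big]=\kappa\sum_{i\in\mathcal K}y_i^2 .$$

Give the clique edges the scaling $\sigma_a=1$. For $j\notin\mathcal K$, let $i$ be the clique vertex in the class of $j$, and give the link $(i,j)$ the scaling

$$\gamma=\frac{\kappa}{2n\,(1+\mu^2(L+1)^2)} .$$

Since $(y_i-y_j)^2\ge y_j^2/2-y_i^2$, the links chosen so far contribute at least $\gamma|y|^2/2$ to $y^TRy$ on the hyperplane.

Choose all other $\sigma$ positive and so small that $y^TRy\ge\gamma|y|^2/4$ there. Since $\mathbf 1^TR\mathbf 1<0$, the matrix $R$ is pseudo-positive definite. This remains true for all nearby $\sigma$.

*Step 2: Condition I.* Put $s=1/(2\lambda)$ and $X=W/s$. Equation (4) becomes

$$W-WRW+s(A^TW+WA)+s^2\Gamma=0 .$$

At $s=0$ it has the solution $W=R^{-1}$, where the derivative with respect to $W$ is minus the identity. The implicit function theorem gives a symmetric solution $W(s,\sigma)$ that is smooth near this point.

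For small $s>0$, the matrix $X$ is pseudo-positive definite. Also, $s(A_0-RX)=sA+I/2-RW$ is close to $-I/2$, and so is Hurwitz.

*Step 3: Condition II.* The links form a connected graph, so $\ker B_2^T$ is spanned by $\mathbf 1$. Hence there is a unique $\eta$ with

$$B_2\Sigma_uB_2^T\eta=B_2\mathbf 1,\qquad \eta_n=0 .$$

Let $d=W^{-1}(s\eta+\beta\mathbf 1)$, with $\beta$ chosen so that $\mathbf 1^Td=1$. This is possible for small $s$ because $\mathbf 1^TR\mathbf 1\neq0$. Then

$$Kd=-\Sigma_uB_2^T\eta,\qquad (A+B_2K)d=B_2\mathbf 1-B_2\Sigma_uB_2^T\eta=0 .$$

The entries of $(C_1+D_{12}K)d$ are those of $Kd$ and those of $d$.

The entries of $Kd$ are rational functions, over $\mathbb Q$, of the link scalings alone. None vanishes identically. Indeed, take $\sigma_a=1/|i-j|$ for each link with endpoints $i,j$. Then $\eta_i=n-i$ and $Kd=-\mathbf 1$. We may therefore perturb the link scalings of Step 1 to rational values at which all entries of $Kd$ are nonzero. Fix these values.

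Next vary $\sigma_{11},\dots,\sigma_{nn}$. At $s=0$ we have $d=R\mathbf 1/(\mathbf 1^TR\mathbf 1)$, and $R\mathbf 1$ is an invertible affine function of these $n$ variables. The derivative of $d$ with respect to them thus has rank $n-1$, and the same holds for small $s>0$.

For such an $s$, the values of $d$ cover an open subset of the hyperplane $\mathbf 1^Td=1$. Choose a rational point of this subset with no zero entry. Condition II follows.

*Step 4: size of a certificate.* Let $h=4k+1$ and $\mu=1+1/k$, so that $\kappa=(3k+2)/k^2$. The scalings of Step 1 can then be taken in $[n^{-O(1)},1]$. Put

$$Q=\frac1{2\lambda}\Big(R-\frac\gamma8I\Big),\qquad K=-\Sigma_uB_2^TQ^{-1}.$$

The matrix $Q$ is pseudo-positive definite. For the shifted closed loop, the Schur complement in (3) equals

$$-\frac\gamma8I+AQ+QA^T+Q\Gamma Q .$$

The norms of $A$, $R$ and $\Gamma$ are $n^{O(1)}$, so this matrix is negative definite for some $1\le\lambda\le n^{O(1)}$. Lemma 2.2 gives the certificate. $\square$

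### B. Proof of Theorem 3.1, Part 2

Throughout this subsection, $\mu=(h+1)/(h-1)$ and $\mathcal G$ has no $k$-clique. We first consider the bilinear system

$$\dot{\tilde x}=(A+2n\Delta(t))\tilde x+\sum_a(U_a+\delta_a(t)V_a)\tilde u_a,\qquad |\Delta_{ij}|\le\mu,\quad|\delta_a|\le\mu.\tag{9}$$

**Lemma A.1.** *There are a time $t_*$ and a rule that selects measurable gains in (9) from finitely many observations of $\tilde x$, with the following property. For every continuous input $\tilde u$, a solution starting with $\mathbf 1^T\tilde x<0$ reaches $\mathbf 1^T\tilde x>0$ by time $t_*$.*

*Proof.* Let

$$\mathcal Y=\{y\ne0:\ |U_a^Ty|\le\mu|V_a^Ty|\text{ for all links }a\}.$$

A nonzero $y$ belongs to $\mathcal Y$ if it has the following two properties.

- (Y1) If $\{i,j\}$ is an edge and $y_iy_j<0$, then one of $|y_i|,|y_j|$ is at least $h$ times the other.
- (Y2) If $i$ and $j$ are in the same class, then $|y_j|\le L|y_i|$.

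Let $y(t)$ traverse a line segment in $\mathcal Y$, and set

$$\delta_a=-\frac{U_a^Ty}{V_a^Ty},\qquad 2n\Delta=-A-\frac{y\dot y^T}{|y|^2},$$

with $0/0=0$. The entries of $A$ have modulus at most $2n-2$, so these gains are admissible if the segment is traversed slowly enough. They give $\frac{d}{dt}(y^T\tilde x)=0$ for every input. We call this operation a *move*.

For a vertex set $S$, let $y^S$ have entries $L$ on $S$ and $-1$ elsewhere. The rule maintains a set $S$ with $(y^S)^T\tilde x>0$. Initially $S=\emptyset$.

Suppose that $S$ contains no complete class. Choose one vertex outside $S$ from each class. Two of these vertices, say $i$ and $j$, are nonadjacent. Obtain $y'$ from $y^S$ by replacing the entries in positions $(i,j)$ by $(h,-h-2)$. Obtain $y''$ by replacing them by $(-h-2,h)$.

Then $y^S=(y'+y'')/2$. After exchanging $i$ and $j$ if necessary, we have $y'^T\tilde x>0$. On the segment from $y'$ to $y^{S\cup\{i\}}$,

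$$y_i\in[h,L],\qquad y_j\in[-h-2,-1],$$

and all other entries equal $L$ or $-1$. Since $L=h(h+2)$, every pair of entries of opposite sign has a ratio of at least $h$, except possibly the nonadjacent pair $i,j$. All moduli lie in $[1,L]$. Thus (Y1) and (Y2) hold, and one move replaces $S$ by $S\cup\{i\}$.

After at most $n$ such moves, $S$ contains a complete class. Let $y^\circ$ equal $L$ on that class and $0$ elsewhere. Along the segment from $y^S$ to $y^\circ$, the entries outside the class are multiplied by a common factor in $[0,1]$. This preserves (Y1) and (Y2). Along the segment from $y^\circ$ to $\mathbf 1$, the vector is nonnegative and constant on each class, so it also lies in $\mathcal Y$.

These two moves give $\mathbf 1^T\tilde x>0$. Only finitely many segments can occur, so the total time is bounded. $\square$

Now suppose that a controller (2) makes all solutions bounded for every $\phi\in\Phi_\mu$. Write $\xi=(x,x_c)$ and $\theta=\mathbf 1^Tx$. Then $\dot\theta=b^Tw$, and all $b_i$ are positive.

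Let $\psi(z)=\arcsin(\sin z)$, so that $|\psi(z)|=\operatorname{dist}(z,\pi\mathbb Z)$. A *schedule* is a measurable function $\delta$ on a finite interval with values in $[-\mu,\mu]^m$. It acts through $w_i=\delta_i(t)\psi(z_i)$.

**Lemma A.2.** *Let $\bar\theta\in\pi\mathbb Z$. From every closed-loop state with $\bar\theta-\pi<\theta<\bar\theta$, some schedule of duration at least 1 leads to $\bar\theta<\theta<\bar\theta+\pi$.*

*Proof.* First apply $w_{1j}=\alpha|\psi(x_j)|$ for $j=1,\dots,n$, where $\alpha=(\bar\theta-\theta)/\pi$, and set all other $w_i$ to zero. Then

$$2n\alpha\operatorname{dist}(\theta,\pi\mathbb Z)\le\dot\theta\le n^2(\bar\theta-\theta).\tag{10}$$

Hence $\theta$ is nondecreasing and stays below $\bar\theta$.

Along this solution, $\alpha(t)$ is continuous and monotone, with values in $[0,1]$. If the interval of existence is finite, extend $\alpha$ by its limit. The solution is then generated by the functions $\alpha(t)|\psi(\cdot)|$, which are admissible in $\Phi_\mu$. It is therefore bounded and exists for all time.

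By (10), $\theta(t)\to\bar\theta$. Every initial part of this solution is produced by a schedule. Choose $t_j\to\infty$ with $\xi(t_j)\to\xi^*$. Let $\xi^*(t)$ be the solution from $\xi^*$ with $w=0$, and let $z^*(t)$ be its output. Along it, $\theta\equiv\bar\theta$.

*Case 1: $\psi(z_i^*(t'))\ne0$ for some $i$ and $t'$.* Use the zero schedule until $t'$, and then briefly switch on channel $i$ with the appropriate sign. This takes $\xi^*$ to $\theta>\bar\theta$. By continuous dependence, it does the same for $\xi(t_j)$ when $j$ is large.

*Case 2: $z^*(t)\in\pi\mathbb Z^m$ for all $t$.* Then $z^*$ is constant. It contains all entries of $x^*$ and $u^*$, so these are constant and $Ax^*+B_2u^*=0$.

Moreover, $\xi^*(t)$ is a solution for every schedule. The vector field is locally Lipschitz, uniformly in the schedule. By Gronwall's inequality, for large $j$ every schedule keeps the solution from $\xi(t_j)$ in the region $\max_i|z_i-z_i^*|\le\pi/2$ for a time $t_*$.

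In this region $\psi(z_i)=\pm(z_i-z_i^*)$, with fixed signs. After these signs are absorbed into the gains, $\tilde x=x-x^*$ and $\tilde u=u-u^*$ satisfy (9). Initially $\mathbf 1^T\tilde x=\theta(t_j)-\bar\theta<0$. Lemma A.1 gives a schedule that reaches $\theta>\bar\theta$.

In both cases, take $t_j\ge1$ and stop shortly after $\theta$ exceeds $\bar\theta$. $\square$

The endpoint of a solution depends continuously on the schedule in the $L^1$ norm. The schedule in Lemma A.2 may therefore be taken continuous and zero at both ends.

Apply the lemma repeatedly, each time from the state just reached, and concatenate the schedules. The result is a continuous $\delta$ on $[0,\infty)$. The nonlinearity $\phi_i(t,z_i)=\delta_i(t)\psi(z_i)$ belongs to $\Phi_\mu$ and has a solution along which $\theta$ is unbounded. This contradiction proves part 2. $\square$

### C. Proof of Corollary 3.1

Take $h=4k+1$ and $\mu=(h+1)/(h-1)=1+1/(2k)$. The plant is computable in polynomial time, and its entries are $O(n^2)$. For $0\le\epsilon\le1/(2k+1)$,

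$$(1+\epsilon)\mu\le1+1/k<\sqrt{k/(k-2)} .$$

By Theorem 3.1, an algorithm for Problem 1 accepts this instance exactly when $\mathcal G$ has a $k$-clique. Taking $\epsilon=0$ gives part 1. Taking $\epsilon=1/(2k+1)$ gives parts 2 and 3. $\square$

### D. Proof of Theorem 4.1

Two lemmas are needed. The first shows what a failed LMI call reveals about the unknown scalings.

**Lemma A.3.** *Let $0<\epsilon\le1$, and let $(K,\lambda,\tau)$ be a certificate at level $\sqrt{1+\epsilon}\,\mu$. Put $p_i=\sigma_ib_i^2/(b^T\Sigma b)$ for $i\in\mathcal I$. Suppose $\hat Z$ satisfies (8) for this $\lambda$ and some $q$. Write its lower right block as the Gram matrix of vectors $f_i$, $i\in\mathcal I$. Then*

$$\sum_iq_if_i=0,\qquad\Big|\sum_ip_if_i\Big|^2\ge\frac\epsilon4\sum_ip_i|f_i|^2>0.\tag{11}$$

*Proof.* Scale $\tau$ so that $\mu^2b^T\Sigma b=2\lambda$. Put

$$\mathcal A=A+B_2K+\lambda I,\qquad \mathcal C=C_1+D_{12}K,\qquad g(y)=\mu^2y^TB_1\Sigma B_1^Ty .$$

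With $v=Hy$, we have

$$g(y)\ge2\lambda\sum_ip_iv_i^2,\qquad g(y+r\ell)=g(y)+2\lambda(2r\,p^Tv+r^2).\tag{12}$$

Consider the transposed augmented system

$$\dot y=\mathcal A^Ty+\mathcal C^T\eta,\qquad\dot F=-\lambda F+2\lambda v .$$

By Lemma 2.2, there is a pseudo-positive definite $Q$ such that

$$\tfrac{d}{dt}(y^TQy)+(1+\epsilon)g(y)-\eta^T\Sigma\eta<0\quad\text{for all }(y,\eta)\neq0.\tag{13}$$

Since $\mathcal A^T\ell=\lambda\ell$, the choice $(y,\eta)=(\ell,0)$ gives $\ell^TQ\ell<-(1+\epsilon)$. We can therefore define the quadratic form

$$\Psi(y,F)=\max_{r\in\mathbb R}\Big\{(y+r\ell)^TQ(y+r\ell)+(1+\epsilon)(2r\,p^TF+r^2)\Big\}+\frac\epsilon2\sum_ip_iF_i^2 .$$

Let $\hat Q$ be its matrix. We claim that $\hat Q$, $Y=[K\ \ 0]\hat Q$ and $\Sigma$ satisfy (6).

Let $r$ be the maximizer and put $\tilde y=y+r\ell$. The expression in braces is stationary in $r$, so $\dot\Psi$ may be computed with any value of $\dot r$. Take $\dot r=\lambda r$. Then $\tilde y$ obeys the same equation as $y$, and (12) gives

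$$\tfrac d{dt}(2r\,p^TF+r^2)=g(\tilde y)-g(y),$$

$$\tfrac d{dt}\sum_ip_iF_i^2\le g(y)-2\lambda\sum_ip_i(F_i-v_i)^2 .$$

Combining these with (13) for $\tilde y$ yields

$$\dot\Psi+g(y)-\eta^T\Sigma\eta\le-\frac\epsilon2g(y)-\epsilon\lambda\sum_ip_i(F_i-v_i)^2 ,$$

and the inequality is strict unless $\tilde y=0$ and $\eta=0$.

If the left side vanishes, then $\eta=0$, $y=-r\ell$, $F=v$ and $0=g(y)=2\lambda r^2$. Hence $(y,F,\eta)=0$. The left side is thus negative definite, which is (6).

To bound $\Psi$ from below, choose $r$ instead so that $\ell^TQ(y+r\ell)=0$. The matrix $Q$ has one negative eigenvalue and $\ell^TQ\ell<0$, so $Q$ is positive definite on the hyperplane $\{\tilde y:\ell^TQ\tilde y=0\}$. It follows that

$$\Psi(y,F)\ge\frac\epsilon2\sum_ip_iF_i^2-(1+\epsilon)(p^TF)^2,\qquad \Psi(y,0)>0\ \text{ for }y\ne0.\tag{14}$$

By (8), $\operatorname{tr}(\hat Z\hat Q)\le0$. The first part of (14) then gives

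$$\frac\epsilon2\sum_ip_i|f_i|^2\le(1+\epsilon)\Big|\sum_ip_if_i\Big|^2 .$$

If all $f_i$ were zero, then $\hat Z$ would be supported on its upper left block. The second part of (14) would give $\operatorname{tr}(\hat Z\hat Q)>0$, a contradiction. Since all $p_i$ are positive, the inequalities in (11) follow. The equality in (11) follows from the kernel condition in (8). $\square$

The second lemma shows that answers of the form (11) cannot be sustained for long.

**Lemma A.4.** *Let $0<\epsilon\le1$. Let $p$ be an unknown probability vector on a set $\mathcal I$ with at most $m$ elements, and suppose all $p_i\ge p_0$ for a known $p_0>0$. Given a probability vector $q$, an oracle either reports success or returns vectors satisfying (11). Then a randomized procedure obtains a success with probability at least $1/2$, using at most $(2m)^{O(1/\epsilon)}\log_2(2/p_0)$ queries.*

*Proof.* *Step 1: product space.* Put $r=\lceil2^{48}/\epsilon\rceil$, $\Omega=\mathcal I^r$ and $P=p^{\otimes r}$. The procedure maintains a distribution $\nu$ of full support on $\Omega$, initially uniform. It queries the average $q$ of the $r$ marginals of $\nu$.

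After an unsuccessful query, define

$$f(\omega)=\frac1r\sum_{j=1}^rf_{\omega_j},\qquad \bar f=\mathbb E_Pf=\sum_ip_if_i .$$

Rescale the vectors so that $\mathbb E_\nu|f|=1$. By (11) and independence under $P$,

$$\mathbb E_\nu f=0,\qquad \bar f\ne0,\qquad\mathbb E_P|f-\bar f|^2\le2^{-46}|\bar f|^2.\tag{15}$$

*Step 2: halvings.* To *halve* a set $T\subset\Omega$ is to multiply $\nu$ by $1/2$ on $T$ and renormalize. The *mass* of the halving is $\nu(T)$, measured beforehand. The halving is *good* if $T\ne\emptyset$ and $P(T)\le\nu(T)/4$.

A good halving changes the relative entropy $D(P\|\nu)$ by

$$P(T)\ln2+\ln\big(1-\nu(T)/2\big)\le-\nu(T)/4.\tag{16}$$

Initially $D(P\|\nu)\le\ln|\Omega|$. A sequence of good halvings therefore has total mass at most $4\ln|\Omega|$. Since $(1-x/2)^{-1}\le e^x$ on $[0,1]$, the product of its renormalizing factors is at most $|\Omega|^4$.

A point that has been halved $j$ times thus has $\nu(\omega)\le2^{-j}|\Omega|^3$. Each good halving contains a point with $\nu(\omega)\ge P(\omega)\ge p_0^r$. Hence the sequence has length at most

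$$J=\big\lceil|\Omega|\big(1+\log_2(|\Omega|^3p_0^{-r})\big)\big\rceil .$$

*Step 3: one round.* We describe a random update that does not use $p$ and has the following property, for an absolute constant $C_0$.

> (∗) For some $\gamma>0$, with probability at least $e^{-C_0\gamma}$, the update consists of good halvings of total mass at least $\gamma$.

*Case 1: $\nu(|f|\ge16^j)\ge64^{-j}$ for some integer $j\ge4$.* Fix such a $j$. With probability $1-64^{-j}$, halve $T=\{|f|\ge16^j\}$ once. Otherwise, halve $T'=\{|f|<2^j/6\}$ a total of $j-3$ times.

If $P(T)\le\nu(T)/4$, the first option gives (∗) with $\gamma=64^{-j}$, because $1-\gamma\ge e^{-2\gamma}$.

If not, then (15) gives

$$2|\bar f|^2\ge\mathbb E_P|f|^2\ge256^jP(T)>4^j/4 ,$$

so $|\bar f|>2^j/3$. On $T'$ we then have $|f-\bar f|>|\bar f|/2$, and (15) gives $P(T')\le1/8$.

By Markov's inequality, $\nu(\Omega\setminus T')\le6\cdot2^{-j}$. Each halving at most doubles this quantity, so it is at most $3/8$ before each of the $j-3$ halvings. All of them are therefore good and have mass at least $1/2$. The second option gives (∗) with $\gamma=(j-3)/2$, because $64^{-j}\ge e^{-34\gamma}$.

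*Case 2: there is no such $j$.* Draw a standard Gaussian vector $\zeta$ and halve $T=\{\zeta^Tf<0\}$. In this case

$$\mathbb E_\nu\big[|f|;\,|f|\ge16^4\big]\le\sum_{j\ge4}16^{j+1}64^{-j}=\frac1{12}.$$

Where $f\neq0$, let $\vartheta$ be the angle between $f$ and $\bar f$. Let $S$ be the set of points with $f\ne0$ and $\vartheta\ge\pi/3$. Then

$$0=\mathbb E_\nu\frac{\bar f^Tf}{|\bar f|}\ge\frac12-\frac32\,\mathbb E_\nu\big[|f|;S\big].$$

It follows that $\nu(S)\ge(\frac13-\frac1{12})16^{-4}=2^{-18}$.

Let $\mathcal E$ be the event $\zeta^T\bar f>0$. For a point $\omega$ with $f\ne0$, the probability that $\mathcal E$ occurs and $\omega\in T$ is $\vartheta/(2\pi)$. This is at least $1/6$ on $S$. It is always at most $|f-\bar f|/(2|\bar f|)$, since $|f-\bar f|\ge|\bar f|\sin\min(\vartheta,\pi/2)$. Points with $f=0$ never lie in $T$.

Using (15), we obtain

$$\mathbb E_\zeta\big[1_{\mathcal E}\,(\nu(T)-4P(T))\big]\ge\frac{2^{-18}}6-2\cdot2^{-23}\ge2^{-22}.$$

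The random variable in brackets is at most 1. It is therefore at least $2^{-23}$ with probability at least $2^{-23}$. This gives (∗) with $\gamma=2^{-23}$. The value $C_0=2^{27}$ serves in all cases.

*Step 4: a complete run.* Stop a run at the first success, or after $J+1$ queries. From any $\nu$ reached by good halvings, the run succeeds with probability at least $\exp(-4C_0D(P\|\nu))$.

This follows by backward induction on the number of rounds completed. If the next query succeeds, there is nothing to prove. Otherwise, by (∗) and (16), with probability at least $e^{-C_0\gamma}$ the round consists of good halvings and lowers $D(P\|\nu)$ by at least $\gamma/4$. The two factors cancel in the claimed bound. By Step 2, there cannot be more than $J$ such rounds, which starts the induction.

One run therefore succeeds with probability at least $|\Omega|^{-4C_0}$. Performing $|\Omega|^{4C_0}$ runs raises this above $1/2$. Since $|\Omega|\le m^r$, the number of queries is as claimed. $\square$

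*Proof of Theorem 4.1.* We first show that any solution of (6), (7) gives a certificate at level $\mu$.

The vector $\hat\ell=(\ell,\mathbf 1)$ satisfies $\hat A^T\hat\ell=\lambda\hat\ell$ and $\hat B_2^T\hat\ell=0$. Hence (6) gives $\hat\ell^T\hat Q\hat\ell<0$. Together with (7), this shows that $\hat Q$ is pseudo-positive definite.

Write $Y\hat Q^{-1}=[K\ \ K']$. The augmented closed-loop matrix is block upper triangular, with diagonal blocks $A+B_2K+\lambda I$ and $-\lambda I$. Its transfer function is $G_K(s-\lambda)$. By Lemma 2.2, $(K,\lambda,\tau)$ is a certificate, where $M_\tau=\Sigma^{-1}$.

Next we show that a grid of shifts suffices. Let $(K,\lambda,\tau)$ be a certificate at level $(1+\epsilon)\mu$. By Assumption 2.2, the single eigenvalue of $A+B_2K$ to the right of $-\lambda$ is zero. Hence

$$\frac{s}{s+2\lambda}\,M_\tau^{1/2}G_K(s)M_\tau^{-1/2}$$

is analytic in $\operatorname{Re}s\ge-\lambda$ and vanishes at infinity. The scalar factor has modulus one on the boundary line. By the maximum principle, the norm of this function is below $1/((1+\epsilon)\mu)$ throughout the half-plane.

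Let $\lambda/(1+\epsilon/8)\le\lambda'\le\lambda$. On the line $\operatorname{Re}s=-\lambda'$,

$$\frac{|s+2\lambda|}{|s|}\le\frac{2\lambda-\lambda'}{\lambda'}\le1+\frac\epsilon4\le\sqrt{1+\epsilon}.$$

Thus $(K,\lambda',\tau)$ is a certificate at level $\sqrt{1+\epsilon}\,\mu$.

The algorithm takes a geometric grid of shifts with ratio $1+\epsilon/8$ covering $[1/\rho,\rho]$. This grid has $O(\epsilon^{-1}\log\rho)$ points. At each point it runs the procedure of Lemma A.4 with $p_0=1/(m\rho^6)$, using LMI calls as the oracle. A run is abandoned if all the returned vectors vanish. If some call is feasible, the algorithm returns the resulting certificate.

Parts 1 and 2 follow. Under the hypothesis of part 3, Lemma A.3 applies at one of the grid points, with all $p_i\ge p_0$. Lemma A.4 then gives success with probability at least $1/2$. $\square$
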